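\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}

\title{Exact Error Exponents for Hypothesis Testing\\ with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that reads a stream of observations may lack the memory to store
their sufficient statistic. We determine the exact error exponent for testing
between two Bernoulli distributions with $n$ observations and a time-varying
machine of $S$ states, throughout the range $\log^* n\ll S\ll n$. The optimal
error probability is $\exp(-(1+o(1))\sqrt{JnS})$ for an explicit constant $J$.
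We also find the whole trade-off between the two types of error, which includes
an exact form of Stein's lemma for $c\log n$ states. The square-root law extends
to adaptively chosen binary experiments. It also holds for general observations,
with a constant that we characterize as a limit.
\end{abstract}

\section{Introduction}

Many learning systems see each observation once and keep only a small summary of
the past. The simplest task of this kind is to decide which of two coins is
being tossed. With unlimited memory, the error probability decays exponentially
in the sample size $n$. Chernoff's theorem gives the exact exponent when the two
errors are treated alike, and Stein's lemma gives it when one error is held
fixed \cite{chernoff,ct}. The usual optimal test counts the heads, and so its
number of states is of order $n$.

What happens with fewer states has been studied since Cover \cite{cover}, who
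showed that a fixed number of states suffices for consistency if the update rule
may depend on time; see also \cite{koplowitz}. Hellman and Cover \cite{hc} solved
the problem for time-invariant rules and unlimited samples, and Cover, Freedman
and Hellman \cite{cfh} found the structure of the optimal time-varying rule for a
finite sample. We refer to \cite{survey,mp} for later developments. In complexity
theory, the same model appears as the coin problem for read-once branching
programs \cite{bv,steinberger,bgw,bgz}, where the error is a constant and the
bias tends to zero.

Much less is known about how small the error can be for given $n$ and $S$. For
two states, Tay, Tsitsiklis and Win \cite{ttw} proved that it is
$\Omega(e^{-cn^d})$ for every $d>1/2$, and they obtained stronger bounds under a
further condition. For Gaussian observations with one error held fixed, Wu, Wang
and Deng \cite{wwd} recently showed that the other error is at least
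$\exp(-O(nS/\log n))$. These bounds leave the constant in the exponent
undetermined. To our knowledge, no counterpart of Chernoff's theorem with an
exact constant has been published for a growing, sublinear number of states.

\paragraph{Main Contribution.}
We prove matching upper and lower bounds with exact exponents. For
$\mathrm{Bernoulli}(p)$ against $\mathrm{Bernoulli}(q)$ with $p<q$, the optimal
error is $\exp(-(1+o(1))\sqrt{JnS})$, where
\[
J=\sup_{a,b\ge0}\Big\{-a\log\big(1-q+qe^{-b}\big)-b\log\big(1-p+pe^{a}\big)\Big\}.
\]
Thus, in the range that we consider, an error of $\delta$ requires the product
of sample size and memory to be $(1+o(1))J^{-1}\log^2(1/\delta)$, and this
product is enough. The result is one point of a trade-off curve between the two
errors, which we determine completely. Our lower bounds come from a potential
that couples the past of the machine under one hypothesis with its future under
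the other.

\medskip
Section~\ref{sec:setting} describes the model, and Section~\ref{sec:main} gives
the optimal exponents. Section~\ref{sec:adapt} treats learners that choose their
own experiments. Section~\ref{sec:disc} discusses general observations and
majority voting. All proofs are in Section~\ref{sec:proofs}.

\section{Problem Setting}\label{sec:setting}

Fix $0<p<q<1$. The observations $X_1,\dots,X_n$ are independent, with
distribution $\mathrm{Bernoulli}(p)$ under $\PP$ and $\mathrm{Bernoulli}(q)$
under $\QQ$. A test of length $n$ with $S$ states starts from a fixed state $M_0$
and computes
\[
M_t=\phi_t(M_{t-1},X_t)\in\{1,\dots,S\},\qquad t=1,\dots,n.
\]
Its decision $D\in\{0,1\}$ is a function of $M_n$. The maps $\phi_t$ and the
decision rule are arbitrary, and they may be drawn at random independently of
the data. The type I error is $\PP(D=1)$ and the type II error is $\QQ(D=0)$. We
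study
\begin{align*}
\beta(n,S,\alpha)&=\inf\{\QQ(D=0):\PP(D=1)\le\alpha\},\\
e(n,S)&=\inf\max\{\PP(D=1),\QQ(D=0)\},
\end{align*}
where the infima range over all such tests.

Limits are taken as $n\to\infty$ with $p$ and $q$ fixed, while $S$ and $\alpha$
may depend on $n$. Logarithms are natural. We write $\log^* n$ for the number of
times the logarithm must be applied to $n$ to obtain a value at most $1$.

\section{Main Results}\label{sec:main}

We first introduce the exponent. Let $\Lambda_r(s)=\log(1-r+re^s)$, and let
$\kl(r,q)=\sup_s\{rs-\Lambda_q(s)\}$ be the Kullback--Leibler divergence of
$\mathrm{Bernoulli}(r)$ from $\mathrm{Bernoulli}(q)$. The function
\[
m(a)=\frac{\Lambda_p(a)}{a},\qquad m(0)=p,
\]
increases from $p$ to $1$ on $[0,\infty)$. Let $\bar a$ solve $m(\bar a)=q$. For
$a\ge0$, define
\begin{equation}\label{eq:j}
j(a)=\sup_{b\ge0}\{-a\Lambda_q(-b)-b\Lambda_p(a)\}
=\begin{cases}a\,\kl(m(a),q),&a\le\bar a,\\ 0,&a\ge\bar a.\end{cases}
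\end{equation}
By Lemma~\ref{lm:shape} below, $j$ has a unique maximizer $a_*\in(0,\bar a)$. Set
$J=J(p,q)=j(a_*)$ and
\begin{equation}\label{eq:E}
E(\xi)=\begin{cases}\kl(m(\xi),q),&0\le\xi\le a_*,\\ J/\xi,&\xi\ge a_*.\end{cases}
\end{equation}

\begin{thm}\label{thm:main}
Assume $S/\log^* n\to\infty$, $S=o(n)$, $0<\alpha\le1/2$ and
$\log(1/\alpha)=O(\sqrt{nS})$. Then
\[
\beta(n,S,\alpha)=\exp\left(-(1+o(1))\,n\,E\Big(\frac{\log(n/\alpha)}{S}\Big)\right),
\]
with $E$ as in \eqref{eq:E}.
\end{thm}

Memory therefore enters through the single ratio $\xi=\log(n/\alpha)/S$. At
$\xi=0$ we recover Stein's exponent $\kl(p,q)$. For fixed $\alpha$ and
$S\sim c\log n$, the exponent is $E(1/c)$. It equals $Jc$ up to $c=1/a_*$, and it
stays strictly below $\kl(p,q)$ for every finite $c$. For fixed $\alpha$ and
$\log^* n\ll S\ll\log n$, the optimal type II error is
$\exp(-(1+o(1))JnS/\log n)$.

The two branches of \eqref{eq:E} correspond to different tests. For $\xi\le a_*$,
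a single cumulative sum counter attains the exponent. For $\xi>a_*$, our test
confirms each alarm with further counters, and the optimal errors lie on the
hyperbola
\[
\log\frac n\alpha\cdot\log\frac1\beta=(1+o(1))JnS.
\]
Balancing the two errors gives the counterpart of Chernoff's theorem.

\begin{corollary}\label{cor:sym}
Assume $S/\log^* n\to\infty$ and $S=o(n)$. Then
\[
e(n,S)=\exp\Big(-(1+o(1))\sqrt{JnS}\Big).
\]
\end{corollary}

By the corollary, at least one error of every test is at least
$\exp(-O(\sqrt{nS}))$. Hence Theorem~\ref{thm:main}, together with its version
for $(1-q,1-p)$ in which the hypotheses change roles, describes the whole
trade-off for errors at most $1/2$.

\section{Adaptive Experiments}\label{sec:adapt}

A learner can often choose where its next bit comes from. It may pick one of
several annotators, or apply a one-bit quantizer of its choice to a richer
observation. We model the choices by a set $\mathcal E$ of pairs $(p,q)$ with
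$0<p<q<1$, and put
\[
J(\mathcal E)=\sup_{(p,q)\in\mathcal E}J(p,q).
\]
Define $e_{\mathcal E}(n,S)$ like $e(n,S)$, except that the pair used at time $t$
may depend on $t$ and $M_{t-1}$.

Our lower bound applies to a larger class of procedures. A \emph{branching
program} is a finite directed acyclic graph with a root, whose sinks are labeled
by decisions. Each other node carries a pair from $\mathcal E$, draws a fresh bit
from that experiment, and follows one of two edges according to the bit. The
\emph{size} of the program is its number of non-sink nodes. A randomized program
of size $N$ is a mixture of programs of size at most $N$. A test of length $n$
with $S$ states is a program of size at most $nS$.

\begin{thm}\label{thm:adapt}
Assume $0<J(\mathcal E)<\infty$. If a randomized branching program of size $N$
has type I and type II errors at most $e^{-x}$ and $e^{-y}$, where $x,y>0$, then
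\begin{equation}\label{eq:size}
xy-2(x+y)\le J(\mathcal E)\,N.
\end{equation}
If $S/\log^* n\to\infty$ and $S=o(n)$, then
\[
e_{\mathcal E}(n,S)=\exp\Big(-(1+o(1))\sqrt{J(\mathcal E)\,nS}\Big).
\]
As $\delta\to0$, the smallest program with both errors at most $\delta$ has size
$(1+o(1))\log^2(1/\delta)/J(\mathcal E)$.
\end{thm}

Adaptivity thus does not improve the exponent, and experiments should be ranked
by $J$. This ranking can differ from the ranking by Chernoff information. A
Taylor expansion of \eqref{eq:j} gives
\[
J(p,q)\sim\frac{4(q-p)^3}{27p^2(1-p)^2}\qquad\text{as }q\downarrow p.
\]
So the pair $(1/2,1/2+\epsilon)$ has $J\asymp\epsilon^3$, while its Chernoff
information is of order $\epsilon^2$. For the pair $(\eta,2\eta)$, both
quantities are of order $\eta$. When $\epsilon^3\ll\eta\ll\epsilon^2$, a learner
with unlimited memory prefers the first experiment, and a learner with limited
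memory prefers the second.

The product of the two log-errors goes back to the lower bound of Moore and
Shannon \cite{ms} for relay networks. Kanoria and Montanari \cite{km} used it for
binary messages on trees. Inequality \eqref{eq:size} is a bound of this kind for
branching programs, with the best possible constant.

\section{Discussion}\label{sec:disc}

We now consider observations that are not binary, and then compare the optimal
procedure with majority voting.

\subsection{General Observations}

Let the observations have distribution $P$ or $Q$ on an arbitrary space, and let
$\phi_t$ use all of $X_t$. Write $e_{P,Q}(n,S)$ for the optimal error. A test of
length $L$ with $S_t$ states at time $t$ has size $\sum_{t=0}^{L-1}S_t$, where
$S_0=1$. Let $N(T)$ be the smallest size of a deterministic test with both errors
at most $e^{-T}$.

\begin{thm}\label{thm:general}
Assume that $P\ne Q$ and that both Kullback--Leibler divergences between them are
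finite. Then $J(P,Q)=\lim_{T\to\infty}T^2/N(T)$ exists in $(0,\infty)$. If
$S/\log^* n\to\infty$ and $S=o(n)$, then
\[
e_{P,Q}(n,S)=\exp\Big(-(1+o(1))\sqrt{J(P,Q)\,nS}\Big).
\]
\end{thm}

For every such pair, the exponent depends to first order on $n$ and $S$ only
through their product. We have a closed form for $J(P,Q)$ only for binary
observations. Our theorems also leave open the exact exponent when $S$ is of
order $n$ or when $S=O(\log^* n)$.

\subsection{Majority Voting}

Suppose $q=1-p$, and let $C=-\log(2\sqrt{p(1-p)})$ be the Chernoff information.
The majority of $2k-1$ votes has error $\exp(-(2+o(1))kC)$. The natural program
for it stops once either side has $k$ votes, and has size $k^2$. It therefore
uses $(1+o(1))\log^2(1/\delta)/(4C^2)$ nodes to reach error $\delta$. By
Theorem~\ref{thm:adapt}, this exceeds the optimum by the factor $J/(4C^2)$. For
$p=1/3$ we have $J\approx0.097$, and the factor is about $7$. It grows like
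$1/(q-p)$ as the votes become less informative.

\section{Proofs}\label{sec:proofs}

We will use the following reduction several times. Suppose a randomized procedure
has errors at most $\alpha$ and $\beta$. By Markov's inequality and
$2/3+1/4<1$, some value of its random seed gives a deterministic procedure with
\begin{equation}\label{eq:derand}
\PP(D=1)\le3\alpha/2,\qquad \QQ(D=0)\le4\beta.
\end{equation}
Note also that tests can be run one after another in the same memory, because the
update rule may depend on time.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The upper bound combines counters in three ways, according to the value of $\xi$.
For the lower bound, we bound the decrease of a potential in one step of the
test. Summing over the steps settles the case of very small $\alpha$. For larger
$\alpha$, we apply the same bound on many disjoint intervals, and this produces
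the term $\log n$.

Write $\ell=\log(n/\alpha)$, so that $\ell=O(\sqrt{nS})$. By passing to
subsequences, we may assume $\ell/S\to\xi\in[0,\infty]$. The quantity
$nE(\ell/S)$ is of order $\min(n,nS/\ell)$ and tends to infinity.

\paragraph{Upper Bound.}
The building block is an integer version of Page's cumulative sum test
\cite{page}. This lemma and those below are proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lm:counter}
For each $a\in(0,\bar a)$ there is $b>0$ such that, for all integers $H,L\ge1$,
some test of length $L$ with $H+1$ states satisfies
\[
\PP(D=1)\le Le^{-a(H-1)},\qquad \QQ(D=0)\le\exp\big(bH-L\,\kl(m(a),q)\big).
\]
\end{lemma}

We call this test a \emph{counter}, and call the event $D=1$ an \emph{alarm}.

\medskip\noindent\emph{Case 1: $\xi\le a_*$.}
Fix $a\in(\xi,\bar a)$ and use one counter with $H=S-1$ and $L=n$. For large $n$
we have $a(S-2)\ge\ell$, so the type I error is at most $\alpha$. The type II
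error is at most $\exp(-(1+o(1))n\,\kl(m(a),q))$. Now let $a\downarrow\xi$.

\medskip\noindent\emph{Case 2: $a_*<\xi<\infty$.}
Fix integers $c>k\ge1$ with $ca_*/k>\xi$, and fix a multiple $R$ of $c$ with
$R>c^2$. We use counters with
\[
a=a_*,\qquad H=\lfloor(S-c-2)/k\rfloor,\qquad L=\lfloor\min(S^2,\sqrt{nS})\rfloor.
\]
Note that $S=o(L)$, $L=o(n)$ and $\log L=o(S)$.

A \emph{block} consists of $R$ phases of length $L$. During a block, the test
keeps a level in $\{0,\dots,c\}$, starting from $0$. Level $i<c$ is \emph{active}
in phase $r$ if $(r-i)\bmod c\in\{0,\dots,k-1\}$. If the current level is active,
the test runs a fresh counter during the phase, and an alarm raises the level by
one at the end of the phase. Otherwise the test waits. Exactly $k$ levels are
active in each phase, so a block needs $kH+c+1\le S-1$ states.

Reaching level $c$ requires alarms in $c$ phases. Its $\PP$-probability is
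therefore at most
\[
2^R\big(Le^{-a_*(H-1)}\big)^c=\exp\big(-(ca_*/k+o(1))S\big).
\]
Next, divide the phases into $R/c$ groups of $c$ consecutive phases. If level $c$
is not reached, then at least $R/c-c$ groups contain no change of level. Each
such group has $k$ phases in which a counter runs without an alarm. Since
$\kl(m(a_*),q)=J/a_*$, this event has $\QQ$-probability at most
\[
2^R\exp\big(-k(R/c-c)(LJ/a_*-bH)\big).
\]

Run $\lfloor n/(RL)\rfloor$ blocks, and use the remaining state to output $1$ if
some block reaches level $c$. For large $n$, the type I error is at most
$ne^{-\ell}=\alpha$. The type II error is at most
\[
\exp\left(-(1+o(1))\Big(1-\frac{c^2}{R}\Big)\frac{k}{ca_*}\,nJ\right).
\]
Let $R\to\infty$, and then let $ca_*/k\downarrow\xi$.

\medskip\noindent\emph{Case 3: $\xi=\infty$.}
We use the series--parallel composition of Moore and Shannon \cite{ms}, with
parameters chosen so that the leading constant is preserved.

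\begin{lemma}\label{lm:compose}
Consider a sequence of tests, for any pair of distributions, with $w$ states,
length $L$, and errors at most $e^{-x_0}$ and $e^{-y_0}$, where
$x_0\asymp y_0\to\infty$. If $x\asymp y$ and $x/x_0\to\infty$, then there are
tests with errors at most $e^{-x}$ and $e^{-y}$, with $w+O(\log^* x)$ states, and
with length at most $(1+o(1))Lxy/(x_0y_0)$.
\end{lemma}

Fix $\epsilon\in(0,1/4)$. Take a counter with $a=a_*$,
$H=\lfloor(1-\epsilon)S\rfloor$ and $L=KS$, where $K$ is a large fixed integer.
Its exponents $x_0=a_*(H-1)-\log L$ and $y_0=LJ/a_*-bH$ are of order $S$, and
$x_0y_0/L\ge(1-3\epsilon)JS$ for large $n$.

Put $y=(1-4\epsilon)JnS/\ell$ and $k=\lceil y/\ell\rceil$. Since $\ell^2=O(nS)$,
we have $y/k\asymp\ell$. Lemma~\ref{lm:compose} gives a test with errors at most
$e^{-\ell}$ and $e^{-y/k}$. Run it $k$ times and output $1$ if some run does. For
large $n$, this uses $H+O(\log^* n)\le S$ states and has length at most
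\[
(1+o(1))\frac{\ell y}{(1-3\epsilon)JS}\le n.
\]
In particular $k\le n$, so the errors are at most $\alpha$ and $e^{-y}$. Letting
$\epsilon\to0$ finishes the upper bound.

\paragraph{Lower Bound.}
Define $\bar\jmath(a)=j(\min(a,a_*))=aE(a)$.

\begin{lemma}\label{lm:shape}
The function $j$ has a unique maximizer $a_*\in(0,\bar a)$, and it is increasing
and concave on $[0,a_*]$. Hence $\bar\jmath$ is nondecreasing and concave, and
$j\le\bar\jmath$.
\end{lemma}

Let $h(s)=\log(1+s/\eta)$ for some $\eta>0$. Then $h$ is increasing and concave,
$h(0)=0$, and $e^h$ is affine. For a finite measure $\nu$ on an interval $[0,B]$,
define the potential
\begin{equation}\label{eq:pot}
\Psi(\nu)=\int_0^B h\big(\nu((u,B])\big)\,du.
\end{equation}
For weights $w_v\ge0$ on a finite ordered set, define the \emph{increments}
\[
a_v=h\Big(\sum_{v'\le v}w_{v'}\Big)-h\Big(\sum_{v'<v}w_{v'}\Big).
\]
Because $h'$ is decreasing, every subset $U$ satisfies
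\begin{equation}\label{eq:core}
\sum_{v\in U}a_v\le h\Big(\sum_{v\in U}w_v\Big),
\end{equation}
with equality for initial segments. Integrating over level sets shows that, for
all $g_v\in[0,B]$,
\begin{equation}\label{eq:greedy}
\sum_v a_vg_v\le\Psi\Big(\sum_v w_v\delta_{g_v}\Big),
\end{equation}
with equality if $g_v$ is nonincreasing in $v$. This is the greedy formula for a
submodular function \cite{lovasz}. The next lemma is the main step.

\begin{lemma}\label{lm:layer}
For $v$ in a finite set, let $w_v\ge0$ and $f_v,f_{v0},f_{v1}\in[0,B]$ satisfy
\begin{equation}\label{eq:harm}
e^{-f_v}=(1-q)e^{-f_{v0}}+qe^{-f_{v1}}.
\end{equation}
Let $a_v$ be the increments for any order along which $f_v$ is nonincreasing.
Then
\[
\Psi\Big(\sum_v w_v\delta_{f_v}\Big)
-\Psi\Big(\sum_v w_v\big[(1-p)\delta_{f_{v0}}+p\delta_{f_{v1}}\big]\Big)
\le\sum_{v:\,f_{v1}>f_{v0}}\bar\jmath(a_v).
\]
\end{lemma}

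Take a test with errors at most $\alpha$ and $\beta$, where $0<\beta<1$, and
replace it by a deterministic test that satisfies \eqref{eq:derand}. A
\emph{node} is a pair of a time and a state, and $V_t=(t,M_t)$. Write $v0$ and
$v1$ for the successors of a node $v$ on the inputs $0$ and $1$. Let $\beta_v$ be
the $\QQ$-probability that the test outputs $0$ when started from $v$. Then
$\beta_v=(1-q)\beta_{v0}+q\beta_{v1}$. After passing to a further subsequence,
one of the following two cases holds for all $n$.

\medskip\noindent\emph{Case A: $\log(1/\alpha)>\log^2n$.}
Put $x=\log(1/\alpha)$ and $y=\log(1/\beta)$. Choose $B=y$ and $\eta=1/(e^x-1)$,
so that $h(1)=x$. The numbers
\begin{equation}\label{eq:f}
f_v=-\log\big(e^{-y}+(1-e^{-y})\beta_v\big)\in[0,y]
\end{equation}
satisfy \eqref{eq:harm}. Let $\nu_t$ be the law of $f_{V_t}$ under $\PP$. By
\eqref{eq:derand},
\begin{equation}\label{eq:ends}
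\Psi(\nu_0)=xf_{V_0}\ge x(y-\log5),\qquad
\Psi(\nu_n)=y\,h(\PP(D=1))\le y\log(5/2).
\end{equation}
At each time there are at most $S$ increments, and their sum is $x$.
Lemmas~\ref{lm:layer} and~\ref{lm:shape} give
$\Psi(\nu_t)-\Psi(\nu_{t+1})\le S\bar\jmath(x/S)$. Summing over $t$, we obtain
\[
xy-2(x+y)\le nS\,\bar\jmath(x/S)\le nS\,\bar\jmath(\ell/S)=\ell\,nE(\ell/S).
\]
Since $x\to\infty$ and $\ell/x\to1$, it follows that $y\le(1+o(1))nE(\ell/S)$.

\medskip\noindent\emph{Case B: $\log(1/\alpha)\le\log^2n$.}
By Stein's lemma with its strong converse \cite{ck}, every test with type I error
at most $1/2$ has type II error at least $\exp(-(1+o(1))n\,\kl(p,q))$. This
settles $\xi=0$, so assume $\xi>0$.

Choose constants $\lambda,\theta\ge0$ with
\begin{equation}\label{eq:tangent}
\bar\jmath(a)\le\lambda+\theta a\qquad\text{for all }a\ge0.
\end{equation}
If $\xi<\infty$, take a supporting line at $\xi$, so that
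$\theta+\lambda/\xi=E(\xi)$. If $\xi=\infty$, take $\lambda=J$ and $\theta=0$.
Now let $y=-\log\beta_{V_0}$, so that $\log(1/\beta)\le y+\log4$. It suffices to
prove
\begin{equation}\label{eq:goal}
y-\theta n\le(\lambda+o(1))\,nS/\ell.
\end{equation}
Because $\ell=O(\log^2n)$, we may assume $y-\theta n>n/\log^3n$. Put
$c_0=-\log\min(q,1-q)$. Some input leads to $D=0$, so $y\le c_0n$.

For a node $v$ at time $t$, define
$z_v=-\log\beta_v-\theta(n-t)\in(-\infty,\infty]$. Then $z_{V_0}=y-\theta n$, and
$z_{V_n}=0$ when $D=0$. Moreover,
\begin{equation}\label{eq:z}
e^{-(z_v+\theta)}=(1-q)e^{-z_{v0}}+qe^{-z_{v1}},
\qquad\text{and so}\qquad \min(z_{v0},z_{v1})\ge z_v-c_0.
\end{equation}

Let $\Delta=\log^4n$ and $K=\lfloor(y-\theta n)/\Delta\rfloor-1$. For an offset
$s\in[0,\Delta)$, put $s_k=s+k\Delta$. Then $0\le s_0<\dots<s_K<z_{V_0}$. Call a
node at a time $t<n$ \emph{exceptional} if $z_v$ is within $\log n$ of some
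$s_k$. By averaging over $s$, we can choose an offset for which at most
$2nS/\log^3n$ nodes are exceptional.

We use one potential for each interval $[s_{k-1},s_k]$, $1\le k\le K$. All of
them have $B=\Delta$ and $\eta=\alpha/K$, so $h(1)=O(\log^2n)$. Let
$Z=\min_{0\le t\le n}z_{V_t}$, and let $\tau_k$ be the first time at which
$z_{V_t}\le s_{k-1}$, with $\tau_k=\infty$ if there is none. Define
\[
F_t^k=\begin{cases}\min(z_{V_t}-s_{k-1},\Delta),&t<\tau_k,\\ 0,&t\ge\tau_k,\end{cases}
\qquad
\nu_t^k(\cdot)=\PP\big(F_t^k\in\cdot\,,\ Z<s_k\big).
\]

We first bound the total decrease of the potentials from below. The measure
$\nu_0^k$ is an atom at $\Delta$ of mass at least $\PP(D=0)\ge1/4$. The mass of
$\nu_n^k$ on $(0,\Delta]$ is $\PP(s_{k-1}<Z<s_k)$. These $K$ events are disjoint
and each implies $D=1$, so their probabilities sum to at most $3\alpha/2$. By the
concavity of $h$,
\begin{equation}\label{eq:total}
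\sum_{k=1}^K\big[\Psi(\nu_0^k)-\Psi(\nu_n^k)\big]
\ge K\Delta\Big[h\Big(\frac14\Big)-h\Big(\frac{3\alpha}{2K}\Big)\Big]
\ge K\Delta\log\frac{K}{10\alpha}.
\end{equation}

We next bound each single decrease from above. By \eqref{eq:z}, we always have
$F_{t+1}^k\ge F_t^k-c_0$. Hence
\begin{equation}\label{eq:crude}
\Psi(\nu_t^k)-\Psi(\nu_{t+1}^k)\le c_0h(1).
\end{equation}
Call the pair $(k,t)$ \emph{regular} if no node at time $t$ has $z_v$ within
$\log n$ of $s_{k-1}$ or $s_k$. At most $4nS/\log^3n$ pairs are not regular. By
\eqref{eq:crude}, they contribute $O(nS/\log n)$ in total.

Fix a regular pair $(k,t)$, with $n$ so large that $\log n>c_0$. Call a node $v$
at time $t$ \emph{inner} if $s_{k-1}<z_v<s_k$. By \eqref{eq:z} and regularity, a
path with $F_t^k\in\{0,\Delta\}$ has $F_{t+1}^k=F_t^k$. Every other path lies in
an event $\{\tau_k>t,V_t=v\}$ with $v$ inner. This event implies $Z<s_k$ and is
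independent of $X_{t+1}$. Denote its $\PP$-probability by $w_v$. In the step from
$\nu_t^k$ to $\nu_{t+1}^k$, the mass $w_v$ at $z_v-s_{k-1}$ is split in the
proportions $1-p$ and $p$ between
\[
f_{v0}=\min(z_{v0}-s_{k-1},\Delta)\qquad\text{and}\qquad
f_{v1}=\min(z_{v1}-s_{k-1},\Delta).
\]
Both numbers are positive. Define $f_v$ from them by \eqref{eq:harm}. Then
\eqref{eq:z} gives $e^{-f_v}\le e^{-(z_v-s_{k-1}+\theta)}+e^{-\Delta}$. Since
$z_v-s_{k-1}\le\Delta-\log n$, it follows that
\begin{equation}\label{eq:shift}
f_v\ge z_v-s_{k-1}+\theta-e^\theta/n.
\end{equation}

Let $\nu^\circ$ be obtained from $\nu_t^k$ by moving each inner mass $w_v$ to
$f_v$. Treat the atoms at $\Delta$ and at $0$ as two further indices, each with
$f_v=f_{v0}=f_{v1}$ equal to its position, and place them first and last. Let
$a_v$ be the increments when the inner nodes are ordered by decreasing $f_v$. Let
$a_v'$ be the increments when they are ordered by decreasing $z_v$. Both families
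have the same sum over the inner nodes, because that sum telescopes. With $a'$,
inequality \eqref{eq:greedy} holds for $\nu^\circ$ and is an equality for
$\nu_t^k$. Together with \eqref{eq:shift}, this gives
\[
\Psi(\nu^\circ)-\Psi(\nu_t^k)\ge(\theta-e^\theta/n)\sum_{v\ \mathrm{inner}}a_v.
\]
Lemma~\ref{lm:layer} gives
$\Psi(\nu^\circ)-\Psi(\nu_{t+1}^k)\le\sum_{v\ \mathrm{inner}}\bar\jmath(a_v)$.
Using \eqref{eq:tangent}, we conclude that
\[
\Psi(\nu_t^k)-\Psi(\nu_{t+1}^k)
\le\sum_{v\ \mathrm{inner}}\Big(\bar\jmath(a_v)-\theta a_v+\frac{e^\theta a_v}{n}\Big)
\le\Big(\lambda+\frac{e^\theta h(1)}{n}\Big)\,\#\{v\ \mathrm{inner}\}.
\]

Each node is inner for at most one $k$. Summing over all pairs $(k,t)$ and
comparing with \eqref{eq:total}, we obtain
\[
K\Delta\log\frac{K}{10\alpha}\le(\lambda+o(1))\,nS.
\]
Since $n/\log^3n<y-\theta n\le c_0n$, we have $K\Delta=(1+o(1))(y-\theta n)$ and
$\log(K/(10\alpha))=(1+o(1))\ell$. This proves \eqref{eq:goal} and the theorem.
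\end{proof}

\subsection{Proof of Corollary \ref{cor:sym}}

\begin{proof}
Let $T=\sqrt{JnS}$ and $\alpha=e^{-T}$. Then $\log(n/\alpha)=(1+o(1))T$ and
$T/S\to\infty$. Theorem~\ref{thm:main} gives $\beta(n,S,\alpha)=e^{-(1+o(1))T}$.
The claim follows because $e(n,S)$ lies between $\alpha$ and $\beta(n,S,\alpha)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

\begin{proof}
Pass to a deterministic program by \eqref{eq:derand}. As in Case A, take $B=y$
and $\eta=1/(e^x-1)$, and define $f_v$ by \eqref{eq:f}. Place a unit mass at the
root, and process the non-sink nodes in topological order. To process a node, we
pass its mass to its successors according to the probabilities under $\PP$. At
each stage, let $\nu$ be the image of the current mass under $v\mapsto f_v$. The
initial and final values of $\Psi(\nu)$ obey \eqref{eq:ends}. So \eqref{eq:size}
follows if processing one node lowers $\Psi$ by at most $J(\mathcal E)$.

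Let the node $v$ have mass $w$. Name its two outcomes so that
$d=f_{v1}-f_{v0}\ge0$, and let $p'$ and $q'$ be the probabilities of outcome $1$
under $\PP$ and $\QQ$. Then
\[
f_v-f_{v0}=-\Lambda_{q'}(-d),\qquad f_{v1}-f_v=d+\Lambda_{q'}(-d).
\]
Put $G=\nu((f_v,B])$ and $a=h(G+w)-h(G)$. Because $e^h$ is affine,
$h(G+p'w)-h(G)=\Lambda_{p'}(a)$.

For $u\in[f_{v0},f_v)$, the tail $\nu((u,B])$ is at least $G+w$ and loses
$(1-p')w$. By concavity, the integrand in \eqref{eq:pot} falls by at most
$a-\Lambda_{p'}(a)$. For $u\in[f_v,f_{v1})$, the tail is at most $G$ and gains
$p'w$, so the integrand rises by at least $\Lambda_{p'}(a)$. Nothing changes for
other $u$. The decrease of $\Psi$ is therefore at most
\[
-\Lambda_{q'}(-d)\big(a-\Lambda_{p'}(a)\big)-\big(d+\Lambda_{q'}(-d)\big)\Lambda_{p'}(a)
=-a\Lambda_{q'}(-d)-d\Lambda_{p'}(a).
\]
If $p'<q'$, then $(p',q')\in\mathcal E$, and this is at most $J(\mathcal E)$ by
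\eqref{eq:j}. Otherwise it is at most $ad(q'-p')\le0$, since
$\Lambda_r(s)\ge rs$. This proves \eqref{eq:size}.

Both remaining lower bounds follow from \eqref{eq:size} with $x=y$. For the upper
bounds, apply Corollary~\ref{cor:sym} to a fixed pair whose $J(p,q)$ is
arbitrarily close to $J(\mathcal E)$. For the statement on size, take
$S=\lfloor\sqrt n\rfloor$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
Let $J_\infty=\limsup_{T\to\infty}T^2/N(T)$. The distributions are mutually
absolutely continuous, so some set $A$ has $0<P(A)<Q(A)<1$. Applying
Corollary~\ref{cor:sym} to its indicator, and using \eqref{eq:derand}, we see
that $J_\infty>0$ and that $T_n=-\log e_{P,Q}(n,S)$ tends to infinity.

\begin{lemma}\label{lm:finite}
Under the assumptions of Theorem~\ref{thm:general}, $J_\infty<\infty$.
\end{lemma}

By \eqref{eq:derand}, $N(T_n-2)\le nS$. Hence $T_n^2\le(J_\infty+o(1))nS$.

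For the reverse inequality, fix $\epsilon\in(0,1/4)$. Fix also a deterministic
test with both errors at most $e^{-T}$, where $T$ is large and the size $N$
satisfies $T^2/N\ge(1-\epsilon)J_\infty$. Let it have length $L$ and $S_t$ states
at time $t$. We run this test repeatedly and count the outputs equal to $1$. The
starting times are staggered, so that the memory in use is the same at all times.

Put $k=\lfloor(1-\epsilon)S/N\rfloor$ and $c=kL$. Divide the counts $0,\dots,c-1$
into $L$ groups of $k$ consecutive values, numbered $g=0,\dots,L-1$. While the
count is in group $g$, runs start at the times congruent to $g$ modulo $L$. When
the count enters the next group, the test waits for one step. The count $c$ is
absorbing. At time $t$, the runs need
\[
\sum_{g=0}^{L-1}k\,S_{(t-g)\bmod L}=kN
\]
states. At most one group can be entered at a given time, so one waiting state
suffices. With the absorbing state, we use $kN+2$ states.

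Put $K=\lceil T\rceil$, stop at time $L_0=(Kc+1)L$, and output $1$ if the count
is $c$. At most $Kc+1$ runs are completed. If the output is $0$, then at least
$Kc$ runs are completed. The runs have independent outputs, so the two errors are
at most
\[
\binom{Kc+1}{c}e^{-cT}\le e^{-x_0}\qquad\text{and}\qquad
2^{Kc}e^{-(K-1)cT}=e^{-y_0},
\]
where $x_0=c\,(T-1-\log(K+1))$ and $y_0=c\,((K-1)T-K\log2)$. Both exponents are
of order $S$. If $T$ was chosen large enough, then
$x_0y_0/L_0\ge(1-3\epsilon)J_\infty S$ for large $n$.

Apply Lemma~\ref{lm:compose} with $x=y=\sqrt{(1-4\epsilon)J_\infty nS}$. For
large $n$, the resulting test has length at most $n$ and at most $S$ states. As
$\epsilon$ is arbitrary, $T_n^2=(J_\infty+o(1))nS$.

Finally, take $S=\lfloor\sqrt n\rfloor$. Then $T_{n+1}/T_n\to1$ and
$N(T_n-2)\le nS$. Since $N(\cdot)$ is nondecreasing,
$\liminf_{T\to\infty}T^2/N(T)\ge J_\infty$. So the limit exists.
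\end{proof}

\subsection{Proof of Technical Lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma \ref{lm:counter}]
Write $m=m(a)$ and $r_t=\lfloor mt\rfloor-\lfloor m(t-1)\rfloor\in\{0,1\}$. Start
from $M_0=0$, and set $M_t=\max(0,M_{t-1}+X_t-r_t)$ until the state reaches $H$,
where it stays. Output $1$ if $M_L=H$.

Suppose the state first reaches $H$ at time $t$, and let $s<t$ be its last visit
to $0$. Then $\sum_{s<i\le t}(X_i-r_i)=H$, and so $\sum_{s<i\le t}(X_i-m)\ge H-1$.
By the definition of $m$, the process $\exp(a\sum_{s<i\le t}(X_i-m))$, $t\ge s$,
is a $\PP$-martingale of mean one for each fixed $s$. The maximal inequality and
a union bound over $s$ give the first claim.

If the state never reaches $H$, then $\sum_{i\le L}X_i\le mL+H$. For $b>0$, this
event has $\QQ$-probability at most $\exp(bH+L[bm+\Lambda_q(-b)])$. Since $m<q$,
some $b>0$ makes the bracket equal to $-\kl(m,q)$.
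\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:compose}]
We first describe one step, which turns exponents $(u,v)$ into larger exponents
$(u',v')$. Let $T=\max(u',v')$, and suppose $\min(u,v)\ge2\log T\ge4$. Put
\[
r=\Big\lceil\frac{u'}{u-\log T}\Big\rceil\le T,\qquad
k=\Big\lceil\frac{v'}{v-\log T}\Big\rceil\le T.
\]
Perform $r$ groups of $k$ runs, and output $1$ if every group contains a run with
output $1$. Two more states suffice. One records that the current group has
succeeded, and the other that an earlier group has failed. The errors are at most
$(ke^{-u})^r\le e^{-u'}$ and $re^{-kv}\le e^{-v'}$. The length is multiplied by
\begin{equation}\label{eq:loss}
rk\le\frac{u'v'}{uv}\exp\left(O\Big(\frac{\log T}{\min(u,v)}
+\frac{\max(u,v)}{\min(u',v')}\Big)\right).
\end{equation}

Now let $T_0=\max(x,y)$ and $T_{i+1}=\log^4T_i$. Let $I$ be the first index with
$\log T_I\le\sqrt{x_0}$. For large $T_i$ we have $T_{i+2}\le\log T_i$, so
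$I=O(\log^* x)$. Also $T_I/x_0\to\infty$. This holds by assumption if $I=0$, and
because $T_I>x_0^2$ if $I\ge1$.

Starting from $(x_0,y_0)$, apply the step with the successive targets
$(T_I,T_I),\dots,(T_1,T_1)$ and $(x,y)$. If $I=0$, the only target is $(x,y)$.
The error term in \eqref{eq:loss} is $O(x_0^{-1/2}+x_0/T_I)=o(1)$ for the first
step. For the step from index $i+1$ to index $i<I$, it is $O(1/\log T_i)$. For
these $i$ we have $\log T_i>\sqrt{x_0}$ and $\log T_{i+1}\le\frac12\log T_i$, so
the error terms sum to $o(1)$. The factors $u'v'/(uv)$ multiply to $xy/(x_0y_0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:shape}]
For $\pi\in(0,1)$ and $s>0$, the number $\mu=\Lambda_\pi(s)/s$ is the average of
$\Lambda_\pi'$ over $[0,s]$. Since $\Lambda_\pi''=\Lambda_\pi'(1-\Lambda_\pi')$,
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Lambda_\pi'(s)-\pi\le s\mu(1-\mu).
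\end{equation}

Fix $a\in(0,\bar a)$, and write $m=m(a)$ and $r=\Lambda_p'(a)>m$. Put
\[
b=\log\frac{q(1-m)}{m(1-q)}>0,\qquad \bar r=\frac{\Lambda_m(b)}{b}.
\]
Then $\Lambda_m'(b)=q$, $m<\bar r<q$ and $\kl(m,q)=b(\bar r-m)$. Using
$m'(a)=(r-m)/a$, we compute
\[
j'(a)=b(\bar r-r),\qquad j''(a)=\frac{(r-m)^2}{a\,m(1-m)}-b\,r(1-r).
\]
By \eqref{eq:jensen},
\[
r-m<r-p\le a\,m(1-m),\qquad \bar r-m<q-m\le b\,\bar r(1-\bar r).
\]
The function $s\mapsto(s-m)/(s(1-s))$ increases on $[m,1)$. If $j'(a)\ge0$, then
$r\le\bar r$, and so $r-m<b\,r(1-r)$. Multiplying the two bounds on $r-m$ shows
that $j''(a)<0$ whenever $j'(a)\ge0$.

Since $j'(0+)=\kl(p,q)>0$ and $j(0)=j(\bar a)=0$, the derivative has a first zero
$a_*\in(0,\bar a)$. On $[0,a_*]$ the function is increasing and concave. The
derivative is negative just after $a_*$. At a next zero in $(a_*,\bar a)$ we
would have $j''\ge0$, which is impossible. So $j$ strictly decreases on
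$[a_*,\bar a]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:layer}]
Denote the two measures by $\nu$ and $\nu'$. Put $d_v=f_{v1}-f_{v0}$ and
$r_v=-\Lambda_q(-d_v)/d_v$, with $r_v=q$ if $d_v=0$. Since $\Lambda_q(s)\ge qs$,
we have $r_v\le q$ if $d_v>0$ and $r_v\ge q$ if $d_v<0$. By \eqref{eq:harm} and
the equality case of \eqref{eq:greedy},
\[
\Psi(\nu)=\sum_va_vf_v=\sum_va_v(f_{v0}+r_vd_v).
\]

For $u\in[0,B)$ and $i\in\{0,1\}$, let $A_i(u)=\sum_va_v\I\{f_{vi}>u\}$. Put
\[
\epsilon_v(u)=\I\{f_{v1}>u\}-\I\{f_{v0}>u\},\qquad
W(u)=A_1(u)-A_0(u)=\sum_va_v\epsilon_v(u).
\]
Because $e^h$ is affine, \eqref{eq:core} gives
\[
h\big(\nu'((u,B])\big)\ge\log\big((1-p)e^{A_0(u)}+pe^{A_1(u)}\big)
=A_0(u)+\Lambda_p(W(u)).
\]
Moreover $\int_0^BA_0=\sum_va_vf_{v0}$ and $\int_0^B\epsilon_v=d_v$. Therefore
\begin{equation}\label{eq:integrand}
\Psi(\nu)-\Psi(\nu')\le\int_0^B\Big[\sum_va_vr_v\epsilon_v(u)-\Lambda_p(W(u))\Big]du.
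\end{equation}

Fix $u$. We always have $r_v\epsilon_v\le q\epsilon_v$. If $W\le0$, the integrand
is thus at most $(q-p)W\le0$. If $W>0$, let $U=\{v:\epsilon_v(u)=1\}$ and
$\kappa=W/\sum_{v\in U}a_v\in(0,1]$. The indices with $\epsilon_v=-1$ have total
increment $(1-\kappa)\sum_{v\in U}a_v$. They satisfy $r_v\ge q$, while the
indices in $U$ satisfy $r_v\le q$. Hence
\[
\sum_va_vr_v\epsilon_v\le\sum_{v\in U}\kappa a_vr_v.
\]
The function $\Lambda_p$ is convex and vanishes at $0$, so
$\Lambda_p(W)\ge\sum_{v\in U}\Lambda_p(\kappa a_v)$. By \eqref{eq:j} and
Lemma~\ref{lm:shape}, the integrand is at most
\[
\sum_{v\in U}\frac{-\kappa a_v\Lambda_q(-d_v)-d_v\Lambda_p(\kappa a_v)}{d_v}
\le\sum_{v\in U}\frac{j(\kappa a_v)}{d_v}
\le\sum_{v:\,\epsilon_v(u)=1}\frac{\bar\jmath(a_v)}{d_v}.
\]
The last expression is nonnegative, so it also bounds the integrand when
$W\le0$. For each $v$ with $d_v>0$, the set $\{u:\epsilon_v(u)=1\}$ has length
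$d_v$. Substituting into \eqref{eq:integrand} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:finite}]
For a random variable $Y$ with laws $P_Y$ and $Q_Y$ under the two hypotheses,
define
\[
R_Y(s)=\int\min(dP_Y,e^s\,dQ_Y),\qquad
g_Y(s)=\log\frac{\min(1,e^s)}{R_Y(s)}\ge0,\qquad
\Phi(Y)=\int_{\mathbb R}g_Y(s)\,ds.
\]
Replacing $Y$ by a function of $Y$ cannot decrease $R_Y$, and so cannot increase
$\Phi$.

Let $X$ be one observation. For $s\ge0$,
\[
g_X(s)\le\frac{1-R_X(s)}{R_X(0)}\le\frac{P(\log(dP/dQ)>s)}{R_X(0)}.
\]
This is integrable on $[0,\infty)$, because the divergence of $P$ from $Q$ is
finite. The case $s\le0$ is symmetric. Thus $\Phi(X)<\infty$.

For each state $v$ that has positive probability at time $t$, let
$\rho_v=\log(\QQ(M_t=v)/\PP(M_t=v))$. By independence,
\[
R_{(M_t,X_{t+1})}(s)=\sum_v\PP(M_t=v)\,R_X(s+\rho_v)
\ge R_{M_t}(s)\exp\Big(-\sum_vg_X(s+\rho_v)\Big).
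\]
Taking logarithms and integrating gives $\Phi(M_{t+1})\le\Phi(M_t)+S_t\Phi(X)$.
Hence a test of size $N$ has $\Phi(D)\le N\Phi(X)$.

If both errors are at most $e^{-T}$, then $R_D(s)\le2e^{-T}\max(1,e^s)$. This
gives $g_D(s)\ge T-\log2-|s|$, and so $\Phi(D)\ge(T-\log2)^2$ for $T\ge\log2$. It
follows that $J_\infty\le\Phi(X)$.
\end{proof}

\end{document}
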